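\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\xb}{\overline{x}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\ft}{\widetilde{f}}
\newcommand{\lone}{[\ell^1]}
\newcommand{\ltwo}{[\ell^2]}

\begin{document}

\title{Distributed Stochastic Successive Convex Approximation:\\ A Correction and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem that Di Lorenzo and Scardapane stated, without proof, for S-NEXT, a method for \emph{distributed stochastic nonconvex} optimization. As printed, the theorem is false: the curvature of the local subproblems vanishes, and the iterates can diverge even with one agent and no noise. We restore the proximal term of the centralized scheme on which S-NEXT is modeled. We then prove all the stated conclusions, with no further condition on the problem, the network or the step-sizes. The proof is short and elementary. It uses one consensus estimate and the sum of two one-step inequalities, and needs no martingale convergence theorem. For the unmodified algorithm, the same argument gives consensus in general, and convergence on bounded feasible sets under any one of three additional conditions.
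\end{abstract}

\section{Introduction}

In many learning and signal processing tasks, $I$ agents that communicate only with their neighbors must solve
\begin{equation}\label{problem}
\min_{x\in\K}\; U(x)\triangleq\Phi(x)+G(x),\qquad \Phi(x)\triangleq\sum_{i=1}^I\E[f_i(x,\xi)].
\end{equation}
Here $f_i$ is a smooth, possibly nonconvex cost private to agent $i$, $\xi$ is random, $G$ is convex, and $\K\subseteq\mathbb{R}^p$ is closed and convex. The S-NEXT algorithm of Di Lorenzo and Scardapane \cite{snext} treats (\ref{problem}) by successive convex approximation (SCA), gradient tracking and recursive averaging. Theorem~2 of \cite{snext} asserts that (a) almost surely, the average of the agents' iterates is bounded and has only stationary limit points, and (b) the agents reach consensus. The proof is omitted there, and we know of none in print.

\smallskip
\noindent\textbf{Related works.} The closest analyses fall into three groups. i) The \emph{deterministic distributed} case is NEXT \cite{next}, whose analysis is built on best-response maps and on the convergence of the gradient trackers. With noisy gradients, the tracking errors no longer vanish. ii) The \emph{stochastic centralized} case, on a compact set, is due to Yang, Scutari, Palomar and Pesavento \cite{yang}; see also \cite{liu}. These works first show that the error of the averaged gradient vanishes, using a lemma of Ruszczy\'nski \cite{rus80}. That lemma needs inputs with negligible conditional bias, which the trackers of S-NEXT do not provide. iii) \emph{Stochastic distributed} relatives of S-NEXT have complexity bounds in expectation. The method of Xiao et al.\ \cite{xiao} also mixes the averaged gradients over the network, and that of Idrees et al.\ \cite{idrees} averages before it tracks. Either feature controls the disagreement between the agents' gradient estimates, and S-NEXT has neither.

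\smallskip
\noindent\textbf{Contributions.} Claim (a) cannot be proved as printed, because both of its halves are false (Proposition~\ref{counter}). The cause is that the subproblem in \cite{yang} has a proximal term of fixed weight, which is absent from \cite{snext}. With that term restored, at any positive weight, we prove (a) and (b) under the original hypotheses (Theorem~\ref{main}). In particular, $\K$ may be unbounded, the graph directed, and the step-sizes nonmonotone. Without the term, (b) still holds, and Theorem~\ref{unmodified} gives conditions for (a).

Two observations make the proof short. First, the trackers need not be shown to be accurate. Their expected inner products with any slowly varying vector obey a consensus recursion with a square-summable input, and this is all we need (Lemma~\ref{tracking}). Second, comparing the solution of each subproblem with an arbitrary feasible point gives stationarity directly. We thus avoid the continuity and fixed-point theory of best-response maps, the almost sure convergence of the gradient estimates, and supermartingale theorems.

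The remaining tools are known. Lemma~\ref{consensus} is the standard perturbed consensus estimate \cite{nop,next}. Adding a squared averaging error to the objective is a device from \cite{rus87,grw,xiao}; we can omit the optimal-value term that appears in the merit functions of \cite{grw,xiao}. Lemma~\ref{tracking} is close in spirit to the treatment of correlated noise in stochastic approximation \cite{ky}.

\section{In-Network Stochastic SCA and Its Convergence}

We use the hypotheses of \cite{snext}. As usual, their constants are understood to be uniform in $\xi$, all maps are measurable, the expectations in (\ref{problem}) exist, and the initial points and step-sizes are deterministic.

\smallskip
\noindent\textbf{Assumption A.}
\begin{description}
\item[(A1)] $\K$ is nonempty, closed and convex;
\item[(A2)] each $f_i(\cdot,\xi)$ is continuously differentiable on $\K$;
\item[(A3)] its gradient is bounded and Lipschitz on $\K$;
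\item[(A4)] $G$ is convex with bounded subgradients on $\K$, hence Lipschitz there;
\item[(A5)] $U$ is coercive on $\K$;
\item[(A6)] the samples $\xi^0,\xi^1,\dots$ are bounded and i.i.d., with the law of $\xi$.
\end{description}
Put $\phi_i\triangleq\E f_i(\cdot,\xi)$. By dominated convergence, $\nabla\phi_i=\E\nabla f_i(\cdot,\xi)$. Let $L$ be a Lipschitz constant of $\nabla\Phi$. The function $U$ is Lipschitz and bounded below on $\K$. A point $x\in\K$ is \emph{stationary} if
\[
h(x,u)\triangleq\langle\nabla\Phi(x),u-x\rangle+G(u)-G(x)\ge0\qquad\text{for all }u\in\K .
\]

\noindent\texttt{On the network:} The weight $w_{ij}$ is positive if $j=i$ or $(j,i)$ is an edge of the communication digraph, and is zero otherwise.
\begin{description}
\item[(A7)] The digraph is connected, and $W=(w_{ij})$ is doubly stochastic.
\end{description}

\noindent\texttt{On the surrogates:} Uniformly in $x\in\K$ and $\xi$,
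\begin{description}
\item[(F1)] $\ft_i(\cdot\,;x,\xi)$ is $\mu$-strongly convex on $\K$, with $\mu>0$;
\item[(F2)] $\nabla\ft_i(x;x,\xi)=\nabla f_i(x,\xi)$;
\item[(F3)] $\nabla\ft_i(x;\cdot\,,\xi)$ is Lipschitz on $\K$.
\end{description}

\noindent\texttt{On the step-sizes:} The numbers $\alpha^t,\rho^t\in(0,1]$ satisfy
\begin{equation}\label{steps}
\sum_t\alpha^t=\sum_t\rho^t=\infty,\qquad \sum_t\big((\alpha^t)^2+(\rho^t)^2\big)<\infty,\qquad \alpha^t/\rho^t\to0 .
\end{equation}

\noindent\texttt{The algorithm:} Fix $\tau\ge0$ and write $g_i^t\triangleq\nabla f_i(x_i^t,\xi^t)$. Starting from $x_i^0\in\K$, $y_i^0=g_i^0$ and $d_i^0=Iy_i^0$, agent $i$ computes
\begin{align}
\xh_i^t&=\operatorname*{argmin}_{u\in\K}\Big\{\rho^t\big(\ft_i(u;x_i^t,\xi^t)+\langle Iy_i^t-g_i^t,u-x_i^t\rangle\big)\nonumber\\
&\hspace{2.6cm}+(1-\rho^t)\langle d_i^t,u-x_i^t\rangle+G(u)+\frac\tau2\|u-x_i^t\|^2\Big\},\label{sub}\\
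x_i^{t+1}&=\sum_j w_{ij}\big(x_j^t+\alpha^t(\xh_j^t-x_j^t)\big),\label{xup}\\
y_i^{t+1}&=\sum_j w_{ij}y_j^t+g_i^{t+1}-g_i^t,\label{yup}\\
d_i^{t+1}&=(1-\rho^t)d_i^t+\rho^tIy_i^{t+1}.\label{dup}
\end{align}
For $\tau=0$ this is Algorithm~1 of \cite{snext}, and $\tau>0$ restores the proximal term of \cite{yang}. A proximal term placed inside $\ft_i$, as in \cite[Eq.~(13)]{snext}, is no substitute, since it is multiplied by $\rho^t\to0$. All $x_i^t$ lie in $\K$, and $x_i^t$ depends only on $\xi^0,\dots,\xi^{t-1}$.

\subsection{Development of the proof: Four estimates}

A bar denotes the average over the agents. The letter $C$ denotes a deterministic constant, independent of $t$, that may change from line to line. For $q=1,2$, the symbol $[\ell^q]$ denotes a quantity whose norm is at most $b^t$, for some \emph{deterministic} sequence with $\sum_t(b^t)^q<\infty$. Thus $\alpha^t$ and $\rho^t$ are $\ltwo$, and a product of two $\ltwo$ terms is $\lone$.

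\medskip
\noindent\texttt{Step 1 (Agreement):} We need one fact about the network.

\begin{lemma}\label{consensus}
There is $\lambda\in(0,1)$ such that, whenever $u_i^{t+1}=\sum_jw_{ij}u_j^t+r_i^t$ with $\|r_i^t\|\le b^t$,
\[
\|u_i^t-\overline u^t\|\le\sqrt I\Big(\lambda^t\max_j\|u_j^0\|+\sum_{s<t}\lambda^{t-1-s}b^s\Big).
\]
If $\{b^t\}$ is bounded, tends to zero, or is square-summable, the same is true of the right-hand side.
\end{lemma}

\begin{proof}
By Jensen's inequality and A7, $\|Wz\|\le\|z\|$ for $z\in\mathbb{R}^I$. Equality forces $z$ to be constant on every set $\{j:w_{ij}>0\}$, hence constant. So $W$ has norm at most some $\lambda<1$ on the invariant subspace $\mathbf 1^\perp$. Project the recursion onto this subspace and iterate. Convolution with a summable sequence preserves each of the three properties.
\end{proof}

Averaging (\ref{yup}) gives $\overline y^t=\overline g^t$. By A3 and Lemma~\ref{consensus}, $\|y_i^t\|\le C$, and then $\|d_i^t\|\le C$ by (\ref{dup}). Up to an additive constant, the objective in (\ref{sub}) is
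\[
Q(u)=\langle d_i^t,u\rangle+G(u)+\frac\tau2\|u-x_i^t\|^2+\rho^tR(u),
\]
where $R(u)=\ft_i(u;x_i^t,\xi^t)-\ft_i(x_i^t;x_i^t,\xi^t)+\langle Iy_i^t-g_i^t-d_i^t,u-x_i^t\rangle$. Let $r=\|u-x_i^t\|$. By F2 and F3, $\|\nabla\ft_i(u;x_i^t,\xi^t)-\nabla f_i(u,\xi^t)\|\le Cr$, so $\|\nabla R(u)\|\le C(1+r)$. Together with F1, this gives
\begin{equation}\label{R}
\frac\mu2r^2-Cr\le R(u)\le C(r+r^2).
\end{equation}
Since $G$ is Lipschitz, the inequality $Q(\xh_i^t)\le Q(x_i^t)$ now yields
\begin{equation}\label{move}
\|\xh_i^t-x_i^t\|\le\frac{C}{\tau+\mu\rho^t}.
\end{equation}
Hence Lemma~\ref{consensus} applies to (\ref{xup}) with $b^t=C\alpha^t/\rho^t\to0$, and
\begin{equation}\label{agree}
\|x_i^t-\xb^t\|\to0\qquad\text{for every $\tau\ge0$ and every realization.}
\end{equation}

\emph{For the rest of this subsection, assume that $\tau>0$ or that $\K$ is bounded.} Then $\|\xh_i^t-x_i^t\|\le C$, so we may take $b^t=C\alpha^t$. Since $\xb^{t+1}-\xb^t=\frac{\alpha^t}{I}\sum_i(\xh_i^t-\xb^t)$, we obtain
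\begin{equation}\label{slow}
x_i^t-\xb^t=\ltwo,\qquad\|\xh_i^t-\xb^t\|\le C,\qquad\|\xb^{t+1}-\xb^t\|\le C\alpha^t .
\end{equation}

\medskip
\noindent\texttt{Step 2 (Descent):} Write $U^t\triangleq U(\xb^t)$ and $H(x,u)\triangleq h(x,u)+\frac\tau2\|u-x\|^2$, and define
\[
e_i^t\triangleq d_i^t-\nabla\Phi(\xb^t),\qquad
\varepsilon_t^2\triangleq\frac1I\sum_i\|e_i^t\|^2,\qquad
S_t(u)^2\triangleq\frac1I\sum_i\|\xh_i^t-u\|^2 .
\]
The Lipschitz continuity of $\nabla\Phi$ and the convexity of $G$ give
\[
U^{t+1}\le U^t+\frac{\alpha^t}{I}\sum_ih(\xb^t,\xh_i^t)+\lone .
\]
Let $c\ge0$ be a modulus of strong convexity of $G+\frac\tau2\|\cdot\|^2$ on $\K$; one can always take $c=\tau$. Since $R$ is convex, $Q(\xh_i^t)+\frac c2\|\xh_i^t-u\|^2\le Q(u)$ for all $u\in\K$.

Fix $D>0$ and suppose that $\|u-\xb^t\|\le D$. By (\ref{R}) and (\ref{slow}), both terms $\rho^tR$ in the last inequality are $\ltwo$, and $\|u-x_i^t\|^2=\|u-\xb^t\|^2+\ltwo$. Drop the nonnegative term $\frac\tau2\|\xh_i^t-x_i^t\|^2$ and substitute $d_i^t=\nabla\Phi(\xb^t)+e_i^t$. This gives
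\[
h(\xb^t,\xh_i^t)\le H(\xb^t,u)+\|e_i^t\|\,\|\xh_i^t-u\|-\frac c2\|\xh_i^t-u\|^2+\ltwo .
\]
Averaging over $i$ and using the Cauchy--Schwarz inequality, we conclude that
\begin{equation}\label{descent}
U^{t+1}\le U^t+\alpha^t\Big(H(\xb^t,u)+\varepsilon_tS_t(u)-\frac c2S_t(u)^2\Big)+\lone .
\end{equation}
On every realization, this holds for all $u\in\K$ within distance $D$ of $\xb^t$, with one common bound on the remainder. For such $u$ we also have $S_t(u)\le C$.

\medskip
\noindent\texttt{Step 3 (Gradient tracking):} The error $Iy_i^{t+1}-\nabla\Phi(\xb^t)$ is in general neither small nor conditionally centered. However, it is nearly orthogonal, in expectation, to anything that varies slowly.

\begin{lemma}\label{tracking}
Let $v^t\in\mathbb{R}^p$ be a function of $\xi^0,\dots,\xi^t$ with $\|v^t\|\le C$ and $v^{t+1}-v^t=\ltwo$. Then, for every $i$,
\[
\E\langle v^t,Iy_i^{t+1}-\nabla\Phi(\xb^t)\rangle=\ltwo .
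\]
\end{lemma}

\begin{proof}
For $s\in\{t+1,t+2\}$, the sample $\xi^s$ is independent of $(v^t,x_j^s)$. So, by (\ref{slow}),
\begin{equation}\label{indep}
\E\langle v^t,g_j^s\rangle=\E\langle v^t,\nabla\phi_j(x_j^s)\rangle=\E\langle v^t,\nabla\phi_j(\xb^t)\rangle+\ltwo .
\end{equation}
Consider the numbers $m_j^t\triangleq\E\langle v^t,y_j^{t+1}\rangle$. By (\ref{yup}) and (\ref{indep}),
\[
m_j^{t+1}-\sum_kw_{jk}m_k^t=\E\langle v^{t+1}-v^t,y_j^{t+2}\rangle+\E\langle v^t,g_j^{t+2}-g_j^{t+1}\rangle=\ltwo .
\]
Lemma~\ref{consensus} gives $m_i^t=\overline m^t+\ltwo$. Finally, $\overline y^{t+1}=\overline g^{t+1}$ and (\ref{indep}) give $I\overline m^t=\E\langle v^t,\nabla\Phi(\xb^t)\rangle+\ltwo$.
\end{proof}

\noindent\texttt{Step 4 (Recursive averaging):} By (\ref{dup}),
\begin{equation}\label{eup}
e_i^{t+1}-e_i^t=-\rho^te_i^t+\rho^t\big(Iy_i^{t+1}-\nabla\Phi(\xb^t)\big)-\big(\nabla\Phi(\xb^{t+1})-\nabla\Phi(\xb^t)\big).
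\end{equation}
The last term has norm at most $L\alpha^tS_t(\xb^t)$, so the whole increment is $\ltwo$. This has two consequences. First, $\|e_i^{t+1}\|^2=\|e_i^t\|^2+2\langle e_i^t,e_i^{t+1}-e_i^t\rangle+\lone$. Second, Lemma~\ref{tracking} applies to $v^t=e_i^t$, so the middle term of (\ref{eup}) contributes only $\rho^t\ltwo=\lone$ in expectation. Averaging over $i$, we get
\begin{equation}\label{error}
\E\varepsilon_{t+1}^2\le\E\big[(1-2\rho^t)\varepsilon_t^2+2L\alpha^t\varepsilon_tS_t(\xb^t)\big]+\lone .
\end{equation}

\subsection{The convergence theorem}

It remains to add (\ref{descent}) and (\ref{error}).

\begin{theorem}\label{main}
Assume A1--A7, F1--F3 and (\ref{steps}), and run (\ref{sub})--(\ref{dup}) with any $\tau>0$. Then:\\
(a) \emph{\texttt{[convergence]}}: with probability one, $\{\xb^t\}$ is bounded and each of its limit points is stationary for (\ref{problem});\\
(b) \emph{\texttt{[consensus]}}: $\|x_i^t-\xb^t\|\to0$ for every $i$, on every realization. This part also holds for $\tau=0$.
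\end{theorem}

\begin{proof}
Part (b) is (\ref{agree}). For (a), take $c=\tau$ and $D=1$. For any constant $M$ and $0\le S\le C$, Young's inequality gives
\begin{equation}\label{young}
\alpha^t\Big(M\varepsilon_tS-\frac c2S^2\Big)\le\rho^t\varepsilon_t^2+\alpha^t\Big(\frac{M^2\alpha^t}{4\rho^t}-\frac c2\Big)S^2\le\rho^t\varepsilon_t^2+\lone,
\end{equation}
because the coefficient of $S^2$ in the middle is negative for large $t$.

\emph{Boundedness.} Take $u=\xb^t$ in (\ref{descent}), so that $H=0$. Take expectations, add (\ref{error}), and use (\ref{young}) with $M=1+2L$:
\[
\E[U^{t+1}+\varepsilon_{t+1}^2]\le\E[U^t+\varepsilon_t^2]-\rho^t\E\varepsilon_t^2+\lone .
\]
These expectations are finite by (\ref{slow}), and $U$ is bounded below. Hence $\E\sum_t\rho^t\varepsilon_t^2<\infty$, and so $\sum_t\rho^t\varepsilon_t^2<\infty$ almost surely. Fix such a realization. By (\ref{descent}) and (\ref{young}) with $M=1$, there is a summable sequence $\beta^t\ge0$ such that
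\begin{equation}\label{path}
U^{t+1}\le U^t+\alpha^tH(\xb^t,u)+\beta^t\qquad\text{for all $u\in\K$ with $\|u-\xb^t\|\le1$.}
\end{equation}
The choice $u=\xb^t$ shows that $U^t+\sum_{s\ge t}\beta^s$ is nonincreasing. Thus $U^t$ converges, and $\{\xb^t\}$ is bounded by A5.

\emph{Stationarity.} Suppose that a limit point $x^*$ has $h(x^*,z)<0$ for some $z\in\K$. Put $u=x^*+\theta(z-x^*)$. For small $\theta>0$ we have $\|u-x^*\|<1$ and, by convexity,
\[
H(x^*,u)\le\theta h(x^*,z)+\frac\tau2\theta^2\|z-x^*\|^2<0 .
\]
By (\ref{path}) and the continuity of $H(\cdot,u)$, there are $\eta,r>0$ such that
\begin{equation}\label{local}
U^{t+1}\le U^t-\eta\alpha^t+\beta^t\qquad\text{whenever }\|\xb^t-x^*\|<r .
\end{equation}
If $\xb^s,\dots,\xb^{n-1}$ all lie in this ball, then (\ref{slow}) and (\ref{local}) give
\[
\|\xb^n-\xb^s\|\le C\sum_{t=s}^{n-1}\alpha^t\le\frac C\eta\Big(U^s-U^n+\sum_{t\ge s}\beta^t\Big).
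\]
Since $U^t$ converges, we can choose $s$ with $\|\xb^s-x^*\|<r/2$ such that the right-hand side is below $r/2$ for all $n>s$. By induction on $n$, the sequence never leaves the ball after time $s$. The same display then gives $\sum_t\alpha^t<\infty$, contradicting (\ref{steps}).
\end{proof}

\section{Application to the Unmodified Algorithm}

When $\K$ is bounded, Steps 1--4 are also valid for $\tau=0$, that is, for S-NEXT exactly as printed. Let $\mathcal S$ be the set of stationary points of (\ref{problem}).

\begin{theorem}\label{unmodified}
Assume A1--A7, F1--F3 and (\ref{steps}). Let $\tau=0$ and let $\K$ be bounded. Almost surely, at least one limit point of $\{\xb^t\}$ is stationary. Almost surely all of them are, if any one of the following holds:
\begin{itemize}
\item[(i)] $G$ is strongly convex on $\K$;
\item[(ii)] $\sum_t(\alpha^t)^2/\rho^t<\infty$;
\item[(iii)] the set $U(\mathcal S)\subset\mathbb{R}$ has empty interior.
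\end{itemize}
\end{theorem}

Condition (iii) holds, for instance, if $U$ is convex or has countably many stationary values. Conditions of this type, and the level-crossing argument that uses them, are classical; see \cite{bhs} and, for a decentralized method, \cite{wai}.

\begin{proof}
Beyond Steps 1--4, the proof of Theorem~\ref{main} used $\tau>0$ only for the second inequality in (\ref{young}). Under (i), that inequality holds because we can take $c>0$. Under (ii), it holds with $c=0$. This settles both cases.

For the other assertions, fix $\delta>0$ and repeat Step~4 with $\psi(e)=(\|e\|-\delta)_+^2$ in place of $\|e\|^2$. This is the squared distance to a ball, so its gradient $2(\|e\|-\delta)_+\,e/\|e\|$ is $2$-Lipschitz. Lemma~\ref{tracking} therefore applies to $v^t=\nabla\psi(e_i^t)$, and (\ref{eup}) gives
\[
\E\psi(e_i^{t+1})\le\E\psi(e_i^t)-2\,\E\big[(\|e_i^t\|-\delta)_+(\rho^t\|e_i^t\|-C\alpha^t)\big]+\lone .
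\]
For large $t$ we have $C\alpha^t\le\delta\rho^t$, so the product in brackets is at least $\rho^t\psi(e_i^t)$. Hence $\sum_t\rho^t\psi(e_i^t)$, and with it $\sum_t\alpha^t\psi(e_i^t)$, is finite almost surely. Note also that $\varepsilon_t\le2\delta+\sum_i\psi(e_i^t)/\delta$.

The function $\Gamma(x)\triangleq-\min_{u\in\K}h(x,u)$ is continuous and nonnegative on $\K$, and vanishes exactly on $\mathcal S$. Use (\ref{descent}) with $D>\operatorname{diam}\K$ and a minimizing $u$, and let $\delta$ run through $1,\frac12,\frac13,\dots$. Almost surely, for every $\eta>0$ there is a summable sequence $\beta^t\ge0$ such that
\begin{equation}\label{gap}
U^{t+1}\le U^t-\alpha^t\big(\Gamma(\xb^t)-\eta\big)+\beta^t .
\end{equation}
Since $U$ is bounded below and $\sum_t\alpha^t=\infty$, we get $\liminf_t\Gamma(\xb^t)=0$. So some limit point is stationary.

Now assume (iii), and suppose that $U^t$ does not converge. As $U(\mathcal S)$ is compact with empty interior, it misses some interval $[a,b]$ with $\liminf U^t<a<b<\limsup U^t$. On the compact set $\{x\in\K:a\le U(x)\le b\}$, $\Gamma$ is at least some $\eta>0$. By (\ref{gap}), $U^{t+1}\le U^t+\beta^t$ whenever $U^t\in[a,b]$. Since $U^{t+1}-U^t\to0$ and $\sum_t\beta^t<\infty$, the sequence $U^t$ can pass from below $a$ to above $b$ only finitely often, a contradiction. Thus $U^t$ converges. Near a nonstationary limit point, (\ref{gap}) implies (\ref{local}), and we conclude as in Theorem~\ref{main}.
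\end{proof}

\section{Counterexamples to the Printed Statement}

Take $I=p=1$, $\K=\mathbb{R}$, $G=0$, no noise, and
\[
f(x)=\log(1+x^2),\qquad \ft(u;x)=f(x)+f'(x)(u-x)+\tfrac1{100}(u-x)^2 .
\]
Then $f$ is coercive, $|f'|\le1$ and $|f''|\le2$, so A1--A7 and F1--F3 hold. The only stationary point is $0$. With $\tau=0$ and $\gamma^t\triangleq\alpha^t/\rho^t$, the algorithm reads
\begin{equation}\label{ball}
\begin{aligned}
x^{t+1}&=x^t-50\gamma^tv^t,\qquad v^t\triangleq\rho^tf'(x^t)+(1-\rho^t)d^t,\\
d^{t+1}&=(1-\rho^t)d^t+\rho^tf'(x^{t+1}).
\end{aligned}
\end{equation}
This is a heavy-ball recursion with vanishing friction (cf.\ \cite{gps}). We start at $x^0=-1$, so that $d^0=-1$.

\begin{proposition}\label{counter}
(i) The step-sizes $\rho^t=1/(4t+4)$ and $\alpha^t=\rho^t/\log(t+3)$ satisfy (\ref{steps}), and they give $x^t\ge8\sqrt t$ for all $t\ge1$.\\
(ii) There are step-sizes satisfying (\ref{steps}) for which every real number is a limit point of $\{x^t\}$.
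\end{proposition}

\begin{proof}
(i) Condition (\ref{steps}) is immediate. Let $P_t=\prod_{n=1}^t(1-\frac1{4n})$. Using $(1-\frac1{4n})^4\ge1-\frac1n$ for $n\ge2$, we get $P_t\ge\frac34t^{-1/4}$ for $t\ge1$. Hence $\kappa_s\triangleq\rho^{s-1}/P_s\le\frac13s^{-3/4}$.

Let $t\ge0$, and assume that $x^s\ge8\sqrt s$ for $1\le s\le t$. For these $s$ we have $f'(x^s)\le2/x^s\le1/(4\sqrt s)$, while $f'(x^0)<0$. Unrolling (\ref{ball}) and using $\sum_{s\ge1}s^{-5/4}\le5$,
\[
\frac{v^t}{P_{t+1}}=-1+\sum_{s=1}^t\kappa_sf'(x^s)+\kappa_{t+1}f'(x^t)\le-1+\frac5{12}+\frac1{12}=-\frac12 .
\]
Since $\log(t+3)\le\frac4e(t+3)^{1/4}\le2(t+1)^{1/4}$, it follows that
\[
x^{t+1}-x^t\ge\frac{25P_{t+1}}{\log(t+3)}\ge\frac9{\sqrt{t+1}} .
\]
For $t=0$ this gives $x^1\ge8$, and for $t\ge1$ it gives $x^{t+1}\ge8\sqrt{t+1}$.

(ii) We choose $(\gamma^t,\rho^t)$ in finite blocks $k=1,2,\dots$. Within block $k$ we arrange that
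\[
0<\gamma^t\le\frac1{100k},\qquad\rho^t>0,\qquad\sum(\rho^t)^2<2^{-k},\qquad\sum\gamma^t\rho^t\ge1,
\]
and that $x^t$ visits both $(k,\infty)$ and $(-\infty,-k)$. Then (\ref{steps}) holds. Also $x^{t+1}-x^t\to0$, because $|v^t|\le1$, and the claim follows.

With such parameters the state $(x^t,d^t)$ is never $(0,0)$. Indeed, $x^{t+1}=d^{t+1}=0$ forces $d^t=0$ and $|x^t|=50\gamma^t\rho^t|f'(x^t)|\le\rho^t|x^t|$, so $x^t=0$. Allowing zero parameters for the moment, we build block $k$ from three phases.
\begin{enumerate}
\item Use $\gamma=1/(100k)$ and a small constant $\rho$, until $\sum\gamma\rho\ge1$ and $x\ne0$. If $x=0$ then $d\ne0$, so the second requirement costs at most one extra step.
\item Use $\gamma=0$ and a small constant $\rho$. Then $x$ is frozen and $d$ tends to $f'(x)$. Stop when $d$ has the sign of $x$.
\item Use $\gamma=1/(100k)$ and $\rho=0$. Then $d$ is frozen and $x$ moves through the origin at constant speed. Stop when $|x|>k$ on the other side.
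\end{enumerate}
Then repeat phases 2 and 3 once. Phases 1 and 2 last $O(1/\rho)$ steps, so their contributions to $\sum(\rho^t)^2$ can be made as small as we wish. Finally, (\ref{ball}) is continuous in the state and the parameters. The finitely many zero parameters can therefore be replaced by small positive ones, preserving all the requirements, before the next block is built.
\end{proof}

\section{Conclusions}

The consensus claim of \cite[Theorem~2]{snext} is correct as printed, whereas the convergence claim is not. Once the proximal term of \cite{yang} is restored, both hold under the original hypotheses, and they follow from Lemma~\ref{consensus} and the two inequalities (\ref{descent}) and (\ref{error}). For the unmodified algorithm on a bounded set, some limit point is almost surely stationary, and all are under any one of the conditions of Theorem~\ref{unmodified}. We have not determined whether those conditions can be dropped in the bounded case.

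\begin{thebibliography}{99}

\bibitem{snext}
P.~Di~Lorenzo and S.~Scardapane, ``Distributed stochastic nonconvex optimization and learning based on successive convex approximation,'' in \emph{Proc. Asilomar Conf. on Signals, Systems, and Computers}, 2019; arXiv:2004.14882.

\bibitem{next}
P.~Di~Lorenzo and G.~Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. on Signal and Information Processing over Networks}, vol.~2, no.~2, pp.~120--136, 2016.

\bibitem{yang}
Y.~Yang, G.~Scutari, D.~P. Palomar, and M.~Pesavento, ``A parallel decomposition method for nonconvex stochastic multi-agent optimization problems,'' \emph{IEEE Trans. on Signal Processing}, vol.~64, no.~11, pp.~2949--2964, 2016; arXiv:1410.5076.

\bibitem{liu}
A.~Liu, V.~Lau, and B.~Kananian, ``Stochastic successive convex approximation for non-convex constrained stochastic optimization,'' arXiv:1801.08266, 2018.

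\bibitem{rus80}
A.~Ruszczy\'nski, ``Feasible direction methods for stochastic programming problems,'' \emph{Mathematical Programming}, vol.~19, pp.~220--229, 1980.

\bibitem{xiao}
T.~Xiao, X.~Chen, K.~Balasubramanian, and S.~Ghadimi, ``A one-sample decentralized proximal algorithm for non-convex stochastic composite optimization,'' arXiv:2302.09766, 2023.

\bibitem{idrees}
B.~M. Idrees, S.~D. Sharma, and K.~Rajawat, ``Analysis of decentralized stochastic successive convex approximation for composite non-convex problems,'' arXiv:2405.07100, 2024.

\bibitem{nop}
A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. on Automatic Control}, vol.~55, no.~4, pp.~922--938, 2010.

\bibitem{rus87}
A.~Ruszczy\'nski, ``A linearization method for nonsmooth stochastic programming problems,'' \emph{Mathematics of Operations Research}, vol.~12, no.~1, pp.~32--49, 1987.

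\bibitem{grw}
S.~Ghadimi, A.~Ruszczy\'nski, and M.~Wang, ``A single timescale stochastic approximation method for nested stochastic optimization,'' \emph{SIAM J. on Optimization}, vol.~30, no.~1, pp.~960--979, 2020.

\bibitem{ky}
H.~J. Kushner and G.~G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.

\bibitem{bhs}
M.~Bena\"im, J.~Hofbauer, and S.~Sorin, ``Stochastic approximations and differential inclusions,'' \emph{SIAM J. on Control and Optimization}, vol.~44, no.~1, pp.~328--348, 2005.

\bibitem{wai}
H.-T. Wai, J.~Lafond, A.~Scaglione, and E.~Moulines, ``Decentralized Frank--Wolfe algorithm for convex and nonconvex problems,'' \emph{IEEE Trans. on Automatic Control}, vol.~62, no.~11, pp.~5522--5537, 2017.

\bibitem{gps}
S.~Gadat, F.~Panloup, and S.~Saadane, ``Stochastic heavy ball,'' arXiv:1609.04228, 2016.

\end{thebibliography}

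\end{document}
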